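# Accurate input forecasts suffice for long-horizon planning in Input-Driven MDPs with few controlled states

Claude

*Autonomous unpublished manuscript*

**Keywords:** Offline RL, Input-Driven MDP, Compounding error, Discount factor

## Summary

Shallow planning is usually justified by the compounding of model error over the horizon. In an Input-Driven Markov Decision Process (IDMDP), the input model can be judged on its own, by how well it forecasts a future input from the current one. We determine how such forecast errors turn into planning loss. We assume Markov inputs, forecast errors measured in relative terms, and a state model that is known or equally accurate. For a fixed number of controlled states, the error then compounds only polylogarithmically in the horizon. The input space may be arbitrarily large, and neither inputs nor states need to mix.

## Contribution(s)

1. Consider an IDMDP with $N\ge2$ controlled states and horizon $H$. Suppose the input forecasts over dyadic time intervals have relative error $\varepsilon$, each except with probability $\delta$, and the state model has relative error $\varepsilon$. We bound the normalized planning loss by $\varepsilon\,(C(1+\ln H/N))^{N-1}+C\delta H$ (Theorem 1).
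   **Context:** The bound of Lefebvre & Durand (2025) uses the one-step $\ell_1$ error and is linear in $H$ in the worst case. Classical horizon-free perturbation bounds scale with the number of inputs or require mixing.
2. We prove a lower bound for all planners that matches up to a factor $C^N$ (Theorem 2). For $\delta=0$, the worst-case amplification of the error is $H^{o(1)}$ exactly when $N=o(\log H)$ (Corollary 1).
   **Context:** The lower bound covers every input-dependent discounting rule. If forecasts are accurate over all intervals, it loses one power of the logarithm, and the threshold is unchanged.
3. We bound the expected total variation of a bounded martingale that takes $N$ values at each time (Lemma 1).
   **Context:** For fixed $N$, the exponent is the one found by Steinberger (2013) for branching programs. Our dependence on $N$ is what locates the threshold.

## Abstract

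We study offline planning in Input-Driven MDPs with Markov inputs, $N\ge2$ controlled states and horizon $H$. Suppose the state model and the input forecasts over dyadic time intervals are correct up to a factor $e^{\pm\varepsilon}$. We show that planning in the model loses at most $\varepsilon\,(C(1+\ln H/N))^{N-1}$ in normalized value. This requires no mixing, diameter or smoothness assumption and does not depend on the number of inputs. In the worst case, no planner improves on it by more than a factor $C^N$. The proof generates the input path by successive midpoints, which reduces any Markov input process to logarithmically many problems with independent inputs.

## 1 Introduction

An Input-Driven MDP (Mao et al., 2018) separates the states that an agent controls from inputs such as prices, demand or weather. Lefebvre & Durand (2025) observe that the input model can therefore be built by specialists, apart from any control task. They ask how far ahead one should plan when that model is imperfect. Their variance bound multiplies the one-step error by the horizon, which favours short horizons.

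A one-step error does not tell us whether an input model drifts away from reality. A forecaster would also examine the predictions made 2, 4, 8, … steps ahead. Suppose these are accurate too. Can the planner then trust the model?

Accurate forecasts do not make the distribution of input *paths* accurate. A random walk with a slightly wrong volatility is forecast well at every lag, yet one long path distinguishes it from the truth. Since the agent's state depends on the whole path, simulation arguments that compare path distributions give nothing here.

**Contributions** We show that the planner can trust the model when the controlled state space is small and forecast errors are small in relative terms. For fixed $N$ and relative error $\varepsilon$, the loss stays small up to horizons $\exp(\Theta(\varepsilon^{-1/(N-1)}))$. Comparing path distributions only reaches horizons of order $\varepsilon^{-2}$. We also prove a matching lower bound and derive the resulting bias-variance tradeoff.

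## 2 Problem setting: Offline Input-Driven MDPs

**Input-Driven MDP** An IDMDP $M$ has a state space $\mathcal S=\{1,\dots,N\}$ with $N\ge2$, an input space $\mathcal Z$, a finite action space, and rewards $R(z,s,a)\in[0,1]$. States move according to $P_s(s'|z,s,a)$. Inputs form a Markov chain with kernel $P(z'|z)$, unaffected by states and actions. We write $P^m$ for its $m$-step kernel.

The model $\widehat M$ has the same rewards and has kernels $\widehat P_s$ and $\widehat P$. The space $\mathcal Z$ is finite, or more generally a Borel space on which $P$ and $\widehat P$ have densities with respect to a common $\sigma$-finite measure. In the latter case sums are read as integrals.

**Planning loss** Fix a starting pair $(s_0,z_0)$ and a discount factor $\gamma$ with horizon $H=1/(1-\gamma)\ge2$. The normalized value and loss of a policy are
$$J^\pi_{M,\gamma}=(1-\gamma)V^\pi_{M,\gamma}(s_0,z_0)\in[0,1],\qquad \mathcal L_{M,\gamma}(\pi)=J^{\pi^\star_{M,\gamma}}_{M,\gamma}-J^\pi_{M,\gamma}.$$
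Here $V$ is the expected discounted return and $\pi^\star_{M,\gamma}$ is an optimal stationary deterministic policy. The letters $C$ and $c$ denote positive universal constants.

**Forecast accuracy** A *dyadic interval* is $[a,b]=[jm,(j+1)m]$, where $j\ge0$ is an integer and $m\in\{1,2,4,\dots\}$.

**Definition 1 (Accurate input model).** *An input path is* good *on a dyadic interval $[a,b]$ if*
$$e^{-\varepsilon}\le \frac{P^{b-a}(Z_b|Z_a)}{\widehat P^{b-a}(Z_b|Z_a)}\le e^{\varepsilon}.$$
*It is* bad *otherwise, including when the ratio is undefined. The input model is $(\varepsilon,\delta)$-*accurate *if each dyadic interval is bad with probability at most $\delta$, under both $P$ and $\widehat P$ started at $z_0$.*

In particular, the model is $(\varepsilon,0)$-accurate if $e^{-\varepsilon}\widehat P^m\le P^m\le e^\varepsilon\widehat P^m$ for $m=1,2,4,\dots$ The definition involves no state, action or reward.

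**Assumption 1 (State model).** *We have $e^{-\varepsilon}\widehat P_s\le P_s\le e^{\varepsilon}\widehat P_s$ entrywise.*

This includes the Exo-MDP setting $\widehat P_s=P_s$ studied by Lefebvre & Durand (2025).

## 3 From input forecasts to planning loss

We first treat a chain on $N$ states whose transition matrix changes arbitrarily with time. Its sensitivity is governed by the distance that its value martingale travels. Let
$$K(N,L)=1160^N\binom{L+N-2}{N-2}.$$

**Lemma 1 (Martingales with few values).** *Let $X_0,\dots,X_n$ be a martingale in $[0,1]$ on a finite probability space, with $n\le2^L$. If each $X_t$ takes at most $N$ values, then*
$$\mathbb E\sum_{t<n}|X_{t+1}-X_t|\le K(N,L).$$

The proof runs an independent copy of the martingale. When the two copies are apart, the second occupies one of the $N$ values, so fewer values remain near the first (Supp. Sec. 8).

**Lemma 2 (Products of stochastic matrices).** *Let $Q_1,\dots,Q_n$ and $Q'_1,\dots,Q'_n$ be $N\times N$ stochastic matrices, with $n\le2^L$. Suppose $e^{-\eta}Q'_t\le Q_t\le e^\eta Q'_t$ entrywise, where $\eta\le1$. Then for every $f\in[0,1]^N$,*
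$$\|Q_1\cdots Q_nf-Q_1'\cdots Q_n'f\|_\infty\le2\eta K(N,L).$$

Lemma 2 handles independent inputs, since each input can be averaged out separately. To create independence in a Markov input process, we change the order in which its path is drawn.

**Definition 2 (Midpoint law).** *Let $n=2^L$ and $Z_0=z_0$. A* midpoint law *draws $Z_n$ from some distribution at stage $0$. At stage $i=1,\dots,L$, it treats the dyadic intervals $I=[a,b]\subseteq[0,n]$ of length $n/2^{i-1}$ independently, drawing $Z_{(a+b)/2}$ from a kernel $q_I(\cdot|Z_a,Z_b)$.*

The Markov chain $P$ is a midpoint law. Its stage-0 distribution is $P^n(\cdot|z_0)$, and on an interval of length $2m$ its kernel is
$$q_I(y|z,z')=\frac{P^m(y|z)\,P^m(z'|y)}{P^{2m}(z'|z)}.\tag{1}$$
Each kernel involves just three forecasts, however long the interval is.

An *$N$-state test* is a function of the input path of the form
$$F=e_{s_0}^\top A_0(Z_0)\cdots A_{n-1}(Z_{n-1})f,$$
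where the $A_u(z)$ are $N\times N$ stochastic matrices and $f\in[0,1]^N$.

**Lemma 3 (Comparison of midpoint laws).** *Suppose two midpoint laws have stage-0 distributions and kernels that agree up to a factor $e^{\pm\eta}$, where $\eta\le1$. Then their expectations of any $N$-state test differ by at most $2\eta(L+1)K(N,L)$.*

The proof changes one stage at a time. Given the earlier stages, the intervals are independent, so Lemma 2 applies (Supp. Sec. 10). The expected reward of a stationary policy at a given time is the expectation of an $N$-state test, which leads to our main result.

**Theorem 1 (Planning loss).** *Suppose the input model is $(\varepsilon,\delta)$-accurate and Assumption 1 holds. Let*
$$\Phi(H)=\varepsilon\left(C\Big(1+\frac{\ln H}{N}\Big)\right)^{N-1}+C\delta H.$$
*Every stationary deterministic policy satisfies $|J^\pi_{M,\gamma}-J^\pi_{\widehat M,\gamma}|\le\Phi(H)$. Consequently,*
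$$\mathcal L_{M,\gamma}\big(\pi^\star_{\widehat M,\gamma}\big)\le2\Phi(H).$$

One accurate input model thus serves all $N$-state tasks at once, including tasks with irreversible decisions.

## 4 Optimal planning horizons

We next ask whether shallow planning, or any other method, can improve on Theorem 1.

**Theorem 2 (Lower bound for all planners).** *Let $N\ge2$, $H\ge2$ and $\varepsilon,\delta\in[0,1]$.*

*(a) There are a finite two-action model $\widehat M$ with $N$ states and two environments with $P_s=\widehat P_s$, for both of which the input model is $(\varepsilon,\delta)$-accurate, with the following property. Every policy, even a randomized and history-dependent one, has loss at least*
$$c\min\left\{1,\ \varepsilon\left(\frac1{11}\Big(1+\frac{\ln H}N\Big)\right)^{N-1}+\delta H\right\}$$
*in one of the two environments.*

*(b) If we require $e^{-\varepsilon}\widehat P^m\le P^m\le e^\varepsilon\widehat P^m$ for every $m\ge1$, the same holds with $\delta=0$ and exponent $N-2$.*

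Thus, for fixed $N$, planning with the evaluation discount is minimax optimal up to a constant under Definition 1. The part of the worst-case loss that is linear in the horizon comes entirely from $\delta$, the probability of badly forecast inputs.

Define the *amplification factor* as the supremum over $\varepsilon\in(0,1]$ of the minimax loss divided by $\varepsilon$, at $\delta=0$.

**Corollary 1 (Threshold).** *Let $H\to\infty$ and $N=N(H)$. The amplification factor is $H^{o(1)}$ if and only if $N=o(\log H)$. This also holds under the stronger requirement of Theorem 2(b).*

Finally, suppose that we plan with $\gamma$ and are evaluated with a larger discount factor, such as the Blackwell discount factor.

**Corollary 2 (Bias-variance tradeoff).** *Suppose the hypotheses of Theorem 1 hold from every starting input. Suppose also that $|V^\star_{M,\gamma}(s,z)-V^\star_{M,\gamma}(s',z)|\le B$ for all $s,s',z$, where $V^\star$ is the optimal value. Then for every $\gamma_e\in[\gamma,1)$,*
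$$\mathcal L_{M,\gamma_e}\big(\pi^\star_{\widehat M,\gamma}\big)\le\underbrace{B/H}_{\text{bias}}+\underbrace{2\Phi(H)}_{\text{variance}}.$$

For example, let $N$ be fixed, $\delta=0$ and $0<\varepsilon\le1$, and suppose one $B\ge2$ works for all $\gamma$. The horizon $H=B/\varepsilon$ then gives loss $O(\varepsilon\log^{N-1}(B/\varepsilon))$ for all longer evaluation horizons simultaneously.

## 5 Examples

In both examples $N$ is fixed, the state model is known, and $0<\eta\le1$. Supp. Sec. 13 verifies Definition 1 for each.

### 5.1 Random-walk inputs

Let the input be a centred Gaussian random walk, such as a log-price, whose variance is modelled within a factor $e^{\pm\eta}$. This input never mixes. The true and modelled laws of $H$ steps can be nearly singular once $\eta\sqrt H\gg1$. Nevertheless, every $N$-state task has planning loss
$$O\big(\eta\log(H/\eta)\log^{N-1}H\big).$$

With $n$ logged increments, the empirical variance gives $\eta=O(n^{-1/2})$ with probability $0.99$. A dataset of length polylogarithmic in $H$ therefore suffices for any fixed target loss.

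### 5.2 Mixing inputs

Let $\mathcal Z$ be finite, with one-step accuracy $e^{-\eta}\widehat P\le P\le e^\eta\widehat P$. Suppose any two rows of $P^\tau$ are within total variation distance $1/2$, and likewise for $\widehat P^\tau$. The planning loss is then
$$O\big(\eta\tau\log(H/\eta)\log^{N-1}H\big),$$
independently of $|\mathcal Z|$. The controlled states need not mix.

## 6 Related Work

**Shallow planning and compounding error** Jiang et al. (2015) relate the planning horizon to model accuracy, and Lefebvre & Durand (2025) do so for IDMDPs. For one-step $\ell_1$ error, the linear compounding in the simulation lemma (Kearns & Singh, 2002) cannot be improved at small errors (Lobel & Parr, 2024). Our bound rests on a stronger notion of accuracy. Asadi et al. (2019) reduce compounding with multi-step models of the whole state under action sequences, whereas Definition 1 concerns only the inputs.

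**Learning with exogenous inputs** Sinclair et al. (2023), Wan et al. (2024) and Maran et al. (2026) exploit known state dynamics. Pla et al. (2026) show that an unrestricted i.i.d. input distribution requires order $H/\alpha^2$ samples for normalized loss $\alpha$, even with four states. Their instance uses a rare input of unknown probability. This is consistent with Section 5.1, where the parametric family determines the probabilities of rare inputs.

**Relative perturbation bounds** O'Cinneide (1993) and Solan (2003) give horizon-free bounds under relative error. These scale with the total number of states, which here is $N|\mathcal Z|$. Thiede et al. (2015) give refinements in terms of hitting probabilities, and Mitrophanov (2005) gives bounds under uniform ergodicity.

**The coin problem** Brody & Verbin (2010) showed that a read-once branching program of constant width needs a polylogarithmically large bias to distinguish a coin from a fair one. Steinberger (2013) found the exponent $N-2$, and Cohen et al. (2014) extended it to Santha–Vazirani sources. Braverman et al. (2021) study growing widths.

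For fixed $N$, Lemma 2 is essentially Steinberger's result in matrix form. We prove it directly to obtain the binomial dependence on $N$. Our use of pairwise distances resembles the weight lemma of Braverman et al. (2014). The nested blocks in Theorem 2 are the standard AND/OR amplifier of this literature, and midpoint sampling goes back to Lévy's construction of Brownian motion. The coin results compare a source with independent bits, while Theorem 1 compares two arbitrary Markov processes.

## 7 Conclusion

For Markov inputs and an accurate state model, relative accuracy of input forecasts controls the planning loss of every task with few controlled states. The error compounds polylogarithmically when $N$ is fixed. It can compound polynomially once $N$ is of order $\log H$.

**Limitations and future work** The true input must be Markov in the variable that the model uses. Relative accuracy is demanding for rare inputs, and the term $\delta H$ shows that it cannot be replaced by absolute accuracy. The constants are large, and the upper and lower bounds differ by a factor $C^N$. When forecasts are accurate over all intervals, we only place the exponent between $N-2$ and $N-1$. Finally, Theorem 2 concerns the worst case, so input-dependent discounting may still help on particular tasks.

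# Supplementary Materials

## 8 Proof of Lemma 1

All probability spaces in this section are finite. Let $\lambda=2^{-L}$ and $m_t=\mathbb E[\,|X_{t+1}-X_t|\mid\mathcal F_t]$.

Given a stopping time $\sigma\le n$ of $X$, a *$\rho$-visit* started at time $s<\sigma$ is the time interval $[s,s^+)$, where
$$s^+=\sigma\wedge\min\{t>s:|X_t-X_s|>\rho/2\}.$$
During the visit, $X$ stays in the *window* $[X_s-\rho/2,\,X_s+\rho/2]$.

**Lemma 4 (Cost of visits).** *Let $X$ and $X'$ be martingales with independent filtrations, and let $U=X-X'$. Start disjoint $\rho$-visits of $X$ at stopping times $s$ of the joint filtration at which $|U_s|\le2\rho$. Then*
$$\mathbb E\sum_{\text{visits}}\big(\rho+|X_{s^+}-X_s|\big)\le2\rho+72\,\mathbb E|U_n-U_0|.$$

*Proof.* Let $\psi$ be a convex function whose derivative is $u/(3\rho)$ clipped to $[-1,1]$. Let $g(x)=(|x|-\rho/4)_+$. If $|u|\le2\rho$, moving a distance at least $\rho/4$ from $u$ changes $\psi'$ by at least $1/12$. Hence
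$$\psi(u+x)-\psi(u)-\psi'(u)x\ge g(x)/12.$$
Apply optional stopping during the visits, and use the submartingale property of $\psi(U)$ between them. This gives
$$\mathbb E\sum g(U_{s^+}-U_s)\le12\,\mathbb E[\psi(U_n)-\psi(U_0)]\le12\,\mathbb E|U_n-U_0|.$$

Condition on the joint history at $s$ and on the entire history of $X$. Then $s^+$ is determined, and $X'_{s^+}-X'_s$ has mean zero. By Jensen's inequality, the same bound holds for $\mathbb E\sum g(X_{s^+}-X_s)$.

A visit with displacement $|x|>\rho/2$ satisfies $\rho+|x|\le3|x|\le6g(x)$. Any other visit ends at $\sigma$. There is at most one such visit, and it contributes at most $2\rho$. ∎

Set $W(0,r)=0$, and $W(k,r)=1160^k\binom{r+k-1}{k-1}$ for $k\ge1$. Pascal's rule gives
$$1160\Big(1+\sum_{0\le i<r}W(k-1,i)\Big)\le W(k,r).\tag{2}$$

**Lemma 5 (Local variation).** *Let $k,r\ge0$ be integers and let $\ell=2^r\lambda$. Let $X$ be a real martingale and $\sigma\le n$ a stopping time. Let $\mathcal C_0,\mathcal C_1,\dots$ be deterministic finite subsets of one interval of length $\ell$, with $X_t\in\mathcal C_t$ whenever $t<\sigma$. Then*
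$$\mathbb E\sum_{t<\sigma:\ |\mathcal C_t|\le k}(m_t-8\lambda)_+\le W(k,r)\,\big(\ell+\mathbb E|X_\sigma-X_0|\big).$$

*Proof.* We use induction on $k$. For $k=0$ the sum is empty. For $k\ge1$, write
$$\kappa=\ell+\mathbb E|X_\sigma-X_0|,\qquad A=290\Big(1+\sum_{i<r}W(k-1,i)\Big).$$

*Step 1: if $\Pr(t<\sigma)\ge1/2$ for all $t<n$, the left side is at most $A\kappa$.*

Stop $X$ at $\sigma$. Let $(X',\sigma')$ be an independent copy and let $U=X-X'$, so that $\mathbb E|U_n-U_0|\le2\kappa$.

Call a time $t$ *counted* if $t<\sigma\wedge\sigma'$, $|\mathcal C_t|\le k$ and $m_t>8\lambda$. By independence, the left side is at most twice the expected sum of $m_t-8\lambda$ over counted times. There are two kinds of counted times.

First, suppose $|U_t|\le m_t/4$. Averaging over the step of $X'$ and using Jensen's inequality, the conditional mean of $|U_{t+1}|$ is at least $m_t-|U_t|$. The submartingale $|U|$ therefore gains at least $m_t/2$ in conditional expectation. These times contribute at most $2(\mathbb E|U_n|-\mathbb E|U_0|)\le4\kappa$.

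Otherwise $2\lambda<|U_t|\le\ell$. Then $\rho<|U_t|\le2\rho$ for one scale $\rho=2^i\lambda$ with $0\le i<r$. Fix this scale. Start a $\rho$-visit whenever $t<\sigma$, $\rho<|U_t|\le2\rho$, and no $\rho$-visit is in progress.

Every counted time $t$ of this scale lies in a visit, with some window $G$. The window has length $\rho$ and contains $X_t$, so $X'_t\in\mathcal C_t\setminus G$. Hence
$$|\mathcal C_t\cap G|\le k-1.$$

Condition on the joint history at the start of a visit, which fixes $G$. Apply the induction hypothesis to the continuation of $X$, with stopping time $s^+$ and sets $\mathcal C_t\cap G$. Summing over visits with Lemma 4, this scale contributes at most
$$W(k-1,i)(2\rho+144\kappa)\le145\,\kappa\,W(k-1,i).$$
Adding all contributions and doubling proves Step 1.

*Step 2: the general case.*

For each $j\ge0$, the times with $\Pr(t<\sigma)\in(2^{-j-1},2^{-j}]$ form an interval $[a,b)$. Consider the nonempty ones. Conditionally on $\{a<\sigma\}$, Step 1 applies on $[a,b]$ with stopping time $\sigma\wedge b$. The interval therefore contributes at most
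$$A\,\mathbb E\big[\mathbf 1_{a<\sigma}\,(\ell+|X_{\sigma\wedge b}-X_a|)\big].$$
On $\{a<\sigma\}$ we have
$$|X_{\sigma\wedge b}-X_a|\le\ell+\mathbf 1_{\sigma\le b}\,|X_\sigma-X_0|.$$
The events $\{a<\sigma\le b\}$ are disjoint, and the probabilities $\Pr(a<\sigma)$ sum to at most $2$. The total is at most $4A\kappa$, and (2) completes the induction. ∎

*Proof of Lemma 1.* Let $\mathcal C_t$ be the support of $X_t$ and $D_t$ its diameter. By the martingale property, the convex hulls of the $\mathcal C_t$ increase with $t$ and contain $\mathbb EX_0$.

Among the times $t<n$ with $D_t\le\lambda$, all but the last satisfy $m_t\le\lambda$. The last satisfies $m_t\le1$.

Group the remaining times into phases $[a,b)$ on which $\rho<D_t\le2\rho$, where $\rho=2^i\lambda$ and $0\le i<L$. Cover each nonempty phase by consecutive $\rho$-visits, with $\sigma=b$. A window has length $\rho<D_t$, so it contains at most $N-1$ points of $\mathcal C_t$.

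Apply Lemma 5 to each visit, and apply Lemma 4 on $[a,b]$ with the constant martingale $X'=\mathbb EX_0$. This gives
$$\mathbb E\sum_{a\le t<b}(m_t-8\lambda)_+\le W(N-1,i)(2\rho+72D_b)\le74\,D_b\,W(N-1,L).$$
Except for the last phase, the numbers $D_b$ lie in distinct dyadic ranges. Their total is thus at most $3$. Therefore
$$\mathbb E\sum_{t<n}m_t\le8\lambda n+1+222\,W(N-1,L)\le K(N,L).\qquad∎$$

## 9 Proof of Lemma 2

For $\theta\in[0,1]$, let $Q_t^\theta=\theta Q_t+(1-\theta)Q'_t$. Entrywise,
$$|Q_t-Q_t'|\le(e^\eta-1)\min(Q_t,Q_t')\le2\eta\,Q_t^\theta.$$
Let $S_t$ be the chain with these matrices, started from any fixed state. Let $f_t=Q^\theta_{t+1}\cdots Q^\theta_nf$. Then $X_t=f_t(S_t)$ satisfies the hypotheses of Lemma 1.

The rows of $Q_t-Q_t'$ sum to zero, so
$$\frac{d}{d\theta}f_0(S_0)=\sum_{t=1}^n\mathbb E\sum_{s'}(Q_t-Q_t')(S_{t-1},s')\big(f_t(s')-f_{t-1}(S_{t-1})\big).$$
Its absolute value is at most $2\eta\,\mathbb E\sum_t|X_t-X_{t-1}|\le2\eta K(N,L)$. Integrating over $\theta$ finishes the proof. ∎

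## 10 Proof of Lemma 3

Pass from one law to the other by replacing one stage at a time. Every intermediate law is a midpoint law. It suffices to bound the effect of each of the $L+1$ replacements by $2\eta K(N,L)$.

Consider two laws that differ only at stage $i\ge1$. Condition on the points drawn before that stage, which have the same distribution under both laws. The intervals $I=[a,b]$ of stage $i$ are now filled in independently.

The product $A_a(Z_a)\cdots A_{b-1}(Z_{b-1})$ depends only on $Z_a$ and on the interior of $I$. The conditional expectation of $F$ is therefore
$$e_{s_0}^\top\Big(\prod_IQ_I\Big)f,\qquad Q_I=\sum_yq_I(y|Z_a,Z_b)\,B_I(y),$$
with the product taken in time order. Here $B_I(y)$ is the expected matrix product over $I$, given the endpoints and the midpoint $y$.

The stochastic matrix $B_I(y)$ involves only later stages, so it is the same under both laws. The two versions of $Q_I$ thus agree entrywise up to $e^{\pm\eta}$, and Lemma 2 applies. Stage $0$ is the same argument with a single matrix, averaged over $Z_n$. ∎

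## 11 Proof of Theorem 1

Fix a stationary deterministic policy $\pi$ and a time $t$. Let $n=2^L$ be the smallest power of two with $n\ge t+1$, and write $K=K(N,L)$. Let $r_t$ and $\hat r_t$ be the expected rewards at time $t$ in $M$ and $\widehat M$. We show that
$$|r_t-\hat r_t|\le14\,\varepsilon(L+1)K+10\,n\delta.\tag{3}$$
We may assume $6\varepsilon(L+1)\le1$, since otherwise (3) is trivial.

**The reward as a test** Define the matrices as follows.

- For $u<t$, let $A_u(z)(s,s')=P_s(s'|z,s,\pi(z,s))$.
- Let $A_t(z)$ send $s$ to state 1 with probability $R(z,s,\pi(z,s))$, and to state 2 otherwise.
- For $u>t$, let $A_u$ be the identity.

Let $f$ be the indicator of state 1. Since the inputs are exogenous, the resulting test satisfies $r_t=\mathbb E_PF$.

Using $\widehat P_s$ instead gives a test $\widehat F$ with $\hat r_t=\mathbb E_{\widehat P}\widehat F$. By Lemma 2 and Assumption 1, $|F-\widehat F|\le2\varepsilon K$ on every path.

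**Removing the bad forecasts** Let $q_I$ and $\hat q_I$ be the kernels (1) for $P$ and $\widehat P$, chosen arbitrarily where (1) is undefined. Given the endpoints of $I$, let $G$ be the set of midpoints for which $I$ and both its halves are good. On $G$, the ratio $q_I/\hat q_I$ lies in $[e^{-3\varepsilon},e^{3\varepsilon}]$.

Let $\tilde q_I$ be the normalization of $q_I\mathbf 1_G+\hat q_I\mathbf 1_{G^c}$. Before normalization, this function is within $e^{\pm3\varepsilon}$ of $\hat q_I$, so its mass is within $e^{\pm3\varepsilon}$ of $1$. Hence $\tilde q_I$ is within $e^{\pm6\varepsilon}$ of $\hat q_I$.

Put $\beta_I=q_I(G^c)+\hat q_I(G^c)$. The unnormalized function is within $\beta_I$ of $q_I$ in $\ell_1$, and normalizing moves it by at most $\beta_I$. Therefore $\mathrm{TV}(q_I,\tilde q_I)\le\beta_I$.

Treat stage $0$ in the same way, with $G$ the set of endpoints for which $[0,n]$ is good. This changes its distribution by at most $2\delta$ in total variation. Call the resulting midpoint law $\widetilde P$. Lemma 3 gives
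$$|\mathbb E_{\widetilde P}F-\mathbb E_{\widehat P}F|\le12\,\varepsilon(L+1)K.$$

**The cost of the removal** Couple $P$ and $\widetilde P$ draw by draw, maximally as long as they agree. Let $E_I$ be the event that the $P$-path is good on all dyadic subintervals of $[0,n]$ at least as long as $I$. This event is determined before the midpoint of $I$ is drawn.

There are fewer than $2n$ dyadic subintervals, so some subinterval is bad with probability at most $2n\delta$. Considering the first disagreement gives
$$\mathrm{TV}(P,\widetilde P)\le2n\delta+2\delta+\sum_I\mathbb E_P[\mathbf 1_{E_I}\beta_I],$$
where the sum is over the $n-1$ intervals of length at least 2.

The term $\mathbb E_P[\mathbf 1_{E_I}q_I(G^c)]$ is at most the $P$-probability that a half of $I$ is bad. This is at most $2\delta$.

For the other term, let $I=[a,b]$. The binary expansion of $a$ splits $[0,a]$ into dyadic intervals at least as long as $I$. Together with $I$, these are at most $L$ consecutive intervals. When they are all good, the joint density of their endpoints under $P$ is at most $e^{\varepsilon L}\le e$ times that under $\widehat P$. Thus
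$$\mathbb E_P[\mathbf 1_{E_I}\hat q_I(G^c)]\le e\,\mathbb E_{\widehat P}[\mathbf 1_{I\text{ good}}\,\hat q_I(G^c)]\le2e\delta.$$
It follows that $\mathrm{TV}(P,\widetilde P)\le10n\delta$. Combining the three comparisons proves (3).

**Summing over time** We have
$$(L+1)\binom{L+N-2}{N-2}\le(N-1)\binom{L+N-1}{N-1}\le(N-1)\Big(e\big(1+\tfrac L{N-1}\big)\Big)^{N-1}.$$
Since $N\ge2$, this gives $(L+1)K\le(C(1+\ln n/N))^{N-1}$. Moreover,
$$\Big(1+\frac{\ln n}N\Big)^{N-1}\le\Big(1+\frac{\ln H}N\Big)^{N-1}\max\Big\{1,\frac nH\Big\}.$$
Average (3) with weights $(1-\gamma)\gamma^t$. Since $n\le2(t+1)$, the average of $n$ is at most $2H$. This proves the bound on the value difference.

Finally, apply that bound to $\pi^\star_{M,\gamma}$ and to $\pi^\star_{\widehat M,\gamma}$. The second policy is at least as good as the first in $\widehat M$, so its loss is at most $2\Phi(H)$. ∎

## 12 Proof of Theorem 2

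The input consists of a *flag* and a clock that stops at a finite time $T$. Through the clock, rewards and transitions may depend on time. One of the two environments is $\widehat M$ itself.

**From a test to a decision** Let $h=\lceil H\rceil$. At time 0, the agent either *bets* and moves to state 1, or *declines* and moves to the absorbing state $N$. Later actions have no effect.

State $N$ pays a reward $r$ at times $1,\dots,h$. After time $h$, the flags drive the state until a time $T$ with $h<T\le4H$. From time $T$ on, the state is frozen and every state other than $N$ pays 1. All other rewards are zero.

Let $p$ and $p'$ be the probabilities that a bet avoids state $N$ in the two environments. Betting is worth $\gamma^Tp$ or $\gamma^Tp'$, and declining is worth $r\gamma(1-\gamma^h)$. Choose $r$ so that declining is worth $\gamma^T(p+p')/2$. This gives $r\le1$ because $\gamma^h\le1/e$.

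In one of the environments, the policy makes the wrong choice with probability at least $1/2$. Since $\gamma^H\ge1/4$, its loss there is at least
$$\gamma^T|p-p'|/4\ge4^{-5}|p-p'|.$$
It remains to make $|p-p'|$ large. We may treat the $\varepsilon$ and $\delta$ terms separately and keep the larger.

**The $\delta$ term** Flags are independent, and neutral with probability $1-\delta$. A non-neutral flag is a harmless symbol in the model. In the second environment it is a fatal symbol, which sends the state to $N$.

The model is $(0,\delta)$-accurate. Reading $\lfloor H\rfloor$ flags gives
$$|p-p'|=1-(1-\delta)^{\lfloor H\rfloor}\ge c\min\{1,\delta H\}.$$

**The $\varepsilon$ term for short horizons** If $\ln H<6N$, both parts of the theorem only require $|p-p'|\ge c\varepsilon$. Take independent flags equal to 1 with probability $e^{-1}$ in the model and $e^{-1-\varepsilon}$ in the second environment. Both outcomes have probability ratio within $e^{\pm\varepsilon}$. Reading one flag suffices.

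**The $\varepsilon$ term for long horizons** Now let $k=\lfloor\ln H/(3N)\rfloor\ge2$. Put $\eta=0$ in the model and $\eta=\varepsilon$ in the second environment. Divide time into *level-1 blocks* of length $2^k$. Such a block *succeeds* if its flag at offset $2^k-1$ equals 1.

For part (b), flags are independent and equal 1 with probability $e^{-k-\eta}$. Every $m$-step kernel is then accurate up to $e^{\pm\varepsilon}$.

For part (a), the flag is reset to 1 at the start of each block and stays at 1 from time $T$ on. On each of the $k$ steps arriving at an offset $2^k-2^i$, $0\le i<k$, a flag equal to 1 survives with probability $e^{-1-\eta}$ and otherwise becomes 0. On the other steps it is unchanged. A block succeeds with probability $e^{-k-k\eta}$.

To check accuracy in part (a), note that a dyadic interval ending at a multiple of $2^k$, or after $T$, has a deterministic endpoint. Any other dyadic interval lies within offsets $[2^k-2^{i+1},\,2^k-2^i]$ of one block, for some $i$. It contains at most one random step, so the model is $(\varepsilon,0)$-accurate.

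*Nested blocks.* For $1\le j<N$, a level-$(j+1)$ block consists of $w_j$ consecutive level-$j$ blocks, and succeeds if none of them succeeds. Write its success probability as $e^{-x_{j+1}(\eta)}$. By independence,
$$x_{j+1}=w_j\,\phi(x_j),\qquad\phi(x)=-\ln(1-e^{-x}).$$
Choose $w_j=\lceil k/\phi(x_j(0))\rceil$ for $j<N-1$, and $w_{N-1}=\lceil1/\phi(x_{N-1}(0))\rceil$.

For $x\ge1$ we have $e^{-x}\le\phi(x)<1$. Hence $x_j(0)\in[k,k+1]$ for $j<N$, $x_N(0)\in[1,2]$, and $w_j\le e^{3k}$. A level-$N$ block has length at most $e^{3kN}\le H$. We run one such block, starting at the first multiple of $2^k$ after $h$. It ends at a time $T\le4H$.

*Evaluation with $N$ states.* State $j\ge2$ records that $j$ is the highest level whose current block has already failed. State 1 records that there is no such level.

At the end of a successful level-1 block, state 1 moves to state 2. Then, for $j=2,\dots,N-1$ in order, if a level-$j$ block ends at this step:

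- state 1 moves to $j+1$;
- state $j$ moves to 1;
- higher states stay unchanged.

These updates together form one transition. State $N$ is absorbing, and it is avoided exactly when the level-$N$ block succeeds.

*Sensitivity.* Let $d_j=|x_j(\varepsilon)-x_j(0)|$. Then $d_1=k\varepsilon$ in part (a) and $d_1=\varepsilon$ in part (b).

The inequality $\phi(x)\le e^{-x}/(1-e^{-x})$ gives $(\ln\phi)'\le-1$. Thus $\ln x_{j+1}$ changes by at least $d_j$, and
$$d_{j+1}\ge x_{j+1}(0)\,(1-e^{-d_j})\ge\tfrac12x_{j+1}(0)\min\{1,d_j\}.$$
Since $k\ge2$, induction gives $d_N\ge\frac12\min\{1,(k/2)^{N-2}d_1\}$. Therefore
$$|p-p'|\ge e^{-2}(1-e^{-d_N})\ge c\min\{1,(k/2)^{N-2}d_1\}.$$
Finally, $k/2\ge\ln H/(9N)\ge(1+\ln H/N)/11$, which proves both parts. ∎

## 13 Proofs of the corollaries and examples

**Corollary 1** Let $x=N/\ln H$. By Theorem 1, the amplification factor is at most $2H^{x\ln(C(1+1/x))}$. This is $H^{o(1)}$ when $x\to0$. Theorem 2(b) with two states bounds the factor below by a constant.

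Conversely, suppose $N\ge a\ln H$ along a subsequence, with $a>0$. Apply Theorem 2(b) with $N'=\lfloor\min\{a,1/22\}\ln H\rfloor$ states, and leave the other states unused. For small $\varepsilon$, it gives amplification at least $c\,2^{N'-2}=H^{\Omega(1)}$. ∎

**Corollary 2** Regard normalized values as functions of the starting pair. Let $\mathsf K$ be the transition operator of a stationary policy $\pi$ in $M$. The resolvent identity gives
$$J^\pi_{M,\gamma_e}=\frac{1-\gamma_e}{1-\gamma}\Big(\mathrm{Id}+(\gamma_e-\gamma)\sum_{t\ge1}\gamma_e^{t-1}\mathsf K^t\Big)J^\pi_{M,\gamma}.$$
The coefficients are nonnegative and sum to one. Thus $J^\pi_{M,\gamma_e}=\mathbb E\,J^\pi_{M,\gamma}(S_\theta,Z_\theta)$ for an independent random time $\theta$. The law of $Z_\theta$ does not depend on $\pi$.

Write $J^\star=V^\star_{M,\gamma}/H$. The optimal normalized value at $\gamma_e$ is at most $\mathbb E\max_sJ^\star(s,Z_\theta)$. By Theorem 1, the normalized value of $\pi^\star_{\widehat M,\gamma}$ at $\gamma_e$ is at least $\mathbb E\min_sJ^\star(s,Z_\theta)-2\Phi(H)$. The difference is at most $B/H+2\Phi(H)$. ∎

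**Random-walk inputs** At every lag and under either law, the absolute log-ratio of the two forecasts is at most $\eta(1+\xi^2)$, where $\xi$ is standard normal. The model is therefore $\big(\eta(1+2\ln(2/\delta)),\delta\big)$-accurate. Apply Theorem 1 with $\delta=\eta/H$. ∎

**Mixing inputs** Let $\zeta=\eta^2/H$, $m_0=\tau\lceil\log_2(1/\zeta)\rceil$ and $u=m_0\eta$. We may assume $u\le1$, since otherwise the claim is trivial. For $m\le m_0$, the forecasts agree up to $e^{\pm u}$.

For $m>m_0$, the row $P^m(\cdot|z)$ is a mixture of rows of $P^{m_0}$. It is therefore within total variation distance $\zeta$ of $P^{m_0}(\cdot|z)$. The same holds for $\widehat P$.

Let $E=\{z':P^m(z'|z)>e^{2u}\widehat P^m(z'|z)\}$. Then
$$P^m(E|z)\le e^u\big(\widehat P^m(E|z)+\zeta\big)+\zeta\le e^{-u}P^m(E|z)+4\zeta.$$
Hence $\widehat P^m(E|z)\le P^m(E|z)\le8\zeta/u\le8\eta/H$. The opposite tail is symmetric. The model is thus $(2u,16\eta/H)$-accurate, and Theorem 1 applies. ∎
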